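# Uniform laws of large numbers and large deviations for random set-valued mappings with B-convex range

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sample average approximation; Stationary point; Law of large numbers; Large deviation principle; B-convexity

**Abstract.** We study sample averages of a jointly measurable, integrably bounded random set-valued mapping in a separable Banach space. The uniform strong law of Balaji and Xu requires a compact domain, compact values and upper semicontinuity. We assume only that the range is B-convex outside events of arbitrarily small probability. This holds under their hypotheses, and it is automatic in spaces of nontrivial type. For Borel test functions that are Lipschitz in the value and have finite supremum at zero, the supremum over the graph of the sample average then converges almost surely to a constant. If the envelope has all exponential moments, this supremum obeys a full large deviation principle. The constant equals the population value under the hypotheses of Balaji and Xu for upper semicontinuous test functions, but not in general. Every bounded set that is not B-convex carries a mapping for which convergence fails. For Lipschitz stochastic programs with closed convex constraints, the least Clarke stationarity residual over a Borel set converges for all problems exactly when the decision space is B-convex.

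## 1. Introduction

Let $\mathcal X$ be a subset of a separable Banach space $X$, and let $f$ be Lipschitz in $x$. The stochastic program

$$\min_{x\in\mathcal X}\ \mathbb E[f(x,\xi)] \tag{1}$$

is commonly replaced by its sample average approximation (SAA)

$$\min_{x\in\mathcal X}\ \hat f_N(x):=\frac1N\sum_{i=1}^N f(x,\xi^i), \tag{2}$$

where $\xi^1,\xi^2,\dots$ are iid copies of $\xi$. Without convexity one can usually compute only stationary points of (2). Their analysis leads to Minkowski averages $\mathcal S_N(x)=N^{-1}\sum_i\mathcal A(x,\xi^i)$ of a random set-valued mapping.

Extending work of Shapiro and Xu [18], Balaji and Xu [3, Theorem 1] proved that, for $r>0$,

$$\sup_{x\in\mathcal X}\mathbb D\big(\mathcal S_N(x),\mathbb E[\mathcal A^r(x,\xi)]\big)\to0\quad\text{almost surely}. \tag{3}$$

Here $\mathbb D$ is the excess, and $\mathcal A^r(x,\xi)$ collects the values of $\mathcal A(\cdot,\xi)$ within distance $r$ of $x$. They assume that $\mathcal X$ is compact and that $\mathcal A$ is integrably bounded, compact valued and upper semicontinuous. For Lipschitz convex valued mappings they also give an exponential bound.

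Terán [20] removed the enlargement under a separability condition. Tian and Royset [22] showed that it cannot be removed in general, even on the line, and in [23] they gave separability and definability conditions for finite dimensional subdifferentials. Graphical laws for semicontinuous mappings appear in [16,14], and exponential bounds under calmness in [25]. Exact rates are known for averages of random compact sets without a parameter [6], and for empirical processes over totally bounded Glivenko–Cantelli classes [24].

In infinite dimensions the range of $\mathcal A$ is rarely compact. The subdifferential of the norm at the origin is already the whole dual ball. We ask what must replace compactness, and we measure $\mathcal S_N$ by

$$M_N:=\sup\{\Psi(x,y):\ x\in\mathcal X,\ y\in\mathcal S_N(x)\}, \tag{4}$$

where $\Psi$ is Lipschitz in $y$. The choice $\Psi(x,y)=d(y,T(x))$ gives the uniform deviation from a target $T$, as in (3), and $T$ need not be convex valued. Other choices give, up to sign, distances to the graph of $\mathcal S_N$ and stationarity residuals.

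Our contributions are the following. We assume joint measurability and an integrable envelope throughout.

- If the range of $\mathcal A$ is B-convex outside events of arbitrarily small probability, then $M_N$ converges almost surely to a constant (Theorem 1). No compactness, semicontinuity or enlargement is assumed.
- Convergence can fail on every bounded range that is not B-convex (Theorem 2).
- Under the range condition and all exponential moments, $M_N$ obeys a full large deviation principle (Theorem 3).
- Under the hypotheses of [3], we obtain (3) with a smaller target, and the rate function is explicit (Corollary 1 and Theorem 3). For compact $\mathcal X$, we also bound the error in (3) by a measure of noncompactness, with the best constant and without semicontinuity (Proposition 2).
- For closed convex $\mathcal X$, the same theory applies to the Clarke subdifferential of $\hat f_N$ itself (Theorems 4 and 5).

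By [22], a limit of zero cannot be expected in general. For linear test functions, almost sure convergence follows from subadditivity, as in Steele [19]. That argument is unavailable for (4), as Theorem 2 shows. Theorems 1 and 2 together form a uniform counterpart of Beck's theorem [4], which characterizes B-convexity by a strong law for independent vectors.

## 2. Preliminaries

All Banach spaces are real. For a Banach space $Y$, let $\mathcal B^*$ be the unit ball of $Y^*$. We write $\mathbb D(C,D)=\sup_{y\in C}d(y,D)$, $\mathbb H$ for the Hausdorff distance, $\sigma(u,C)$ for the support function, and $\|C\|=\sup_{y\in C}\|y\|$.

The sample has law $P$ on a Polish space $\Xi$ and is defined on a complete probability space. We write $Qh=\int h\,dQ$, and $Q^k$ for product measures. The empirical measure of $s\in\Xi^n$ is $P_s$, and that of $(\xi^1,\dots,\xi^N)$ is $P_N$.

For a random set $\mathcal A$, $\mathbb E_Q[\mathcal A]$ denotes the closed convex hull of its Aumann integral under $Q$, and $\mathbb E=\mathbb E_P$. On a nonatomic probability space this is the closure of the expectation used in [3]. The Artstein–Hansen theorem [1] states that iid averages of an integrably bounded random compact set in a separable Banach space converge almost surely, in $\mathbb H$, to this compact set.

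A *neighborhood* of a probability measure $Q$ is a set $\{Q':\|Q'h-Qh\|_\infty<\theta\}$, where $\theta>0$ and $h:\Xi\to\mathbb R^K$ is bounded and Borel. Let $\mathrm{KL}(Q|P)$ be the relative entropy. In the resulting topology the sets $\mathcal K_c=\{Q:\mathrm{KL}(Q|P)\le c\}$ are compact, and $P_N$ satisfies Sanov's theorem [8, Theorem 6.2.10]. We also use the standard change of measure bound

$$Q^N(E_N)\to1\quad\Longrightarrow\quad\liminf_N N^{-1}\log P^N(E_N)\ge-\mathrm{KL}(Q|P). \tag{5}$$

**Definition 1.** A bounded set $V\subset Y$ is *B-convex* if

$$\tau_k(V):=\sup_{v_1,\dots,v_k\in V}\mathbb E\Big\|\frac1k\sum_{i=1}^k\varepsilon_iv_i\Big\|\to0\quad(k\to\infty),$$

where the $\varepsilon_i$ are independent symmetric signs.

Totally bounded sets are B-convex, by approximation with finite sets. The unit ball is B-convex exactly when $Y$ is a B-convex space. This is equivalent to $Y$ having type $p>1$, and to $Y^*$ being B-convex [9, Chapter 13]. Hilbert spaces and the spaces $L^p$ and $W^{k,p}$, $1<p<\infty$, are examples.

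**Lemma 1.** *Given $k\in\mathbb N$ and $\delta,c>0$, there is $\eta>0$ such that every Borel set $D\subset\Xi^k$ with $P^k(D)\le\eta$ satisfies $\mathrm{Prob}(P_N^k(D)>\delta)\le e^{-cN}$ for large $N$.*

**Proof.** Let $U_N$ be the fraction of injective $k$-tuples of indices whose sample values form a point of $D$. Then $P_N^k(D)\le U_N+k^2/N$. As observed by Hoeffding [13], $U_N$ is an average over permutations of means of $q=\lfloor N/k\rfloor$ independent indicators. For $\eta=e^{-\lambda}$, Jensen's inequality gives $\mathbb Ee^{\lambda qU_N}\le2^q$. For large $N$ the probability in question is therefore at most $(2e^{-\lambda\delta/2})^q$. Take $\lambda$ large. □

The next lemma says that a bounded number of functionals detect the error of a sample mean, except on an event of any prescribed exponential cost. The link between type and uniform laws over the dual ball goes back to Gurvits [12]. The use of concentration to obtain such approximations is in the spirit of Wu [24].

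**Lemma 2.** *Let $V$ be B-convex and $\delta,c>0$. There are integers $K,N_0$ with the following property. For all $n$ and $a_1,\dots,a_n\in V$ there are $u_1,\dots,u_K\in\mathcal B^*$ such that, if $N\ge N_0$, the indices $i_1,\dots,i_N$ are independent and uniform on $\{1,\dots,n\}$, and*

$$\zeta=\frac1N\sum_{t=1}^Na_{i_t}-\frac1n\sum_{i=1}^na_i,$$

*then $\mathrm{Prob}\big(\|\zeta\|>\max_j|\langle u_j,\zeta\rangle|+\delta\big)\le e^{-cN}$.*

**Proof.** Fix $L>\|V\|$. Let $\mu$ be the uniform measure on the indices and $\mu_k$ the empirical measure of $i_1,\dots,i_k$. For $v\in2\mathcal B^*$ put $h_v(i)=|\langle v,a_i\rangle|\in[0,2L]$. Symmetrization and the contraction principle [15, Theorem 4.12] give

$$\mathbb E\sup_{v\in2\mathcal B^*}|\mu_kh_v-\mu h_v|\le8\tau_k(V). \tag{6}$$

Set $\lambda=4L(c+1)/\delta$ and $\epsilon=\min(\delta/2,Le^{-\lambda})$. Choose $N_0$ so that $8\tau_k(V)\le\epsilon/2$ for all $k\ge N_0$.

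For $k=N_0$, fix a realization on which the supremum in (6) is at most $\epsilon/2$. Divide $[-L,L]^k$ into $K=\lceil4L/\epsilon\rceil^k$ cubes of side at most $\epsilon/2$. From each cube containing a vector $(\langle u,a_{i_t}\rangle)_{t\le k}$ with $u\in\mathcal B^*$, select one such $u$. Repeating functionals if necessary, we obtain $u_1,\dots,u_K$ such that each $u\in\mathcal B^*$ has $\mu h_{u-u_j}\le\epsilon$ for some $j$.

For a new sample of size $N\ge N_0$, define

$$Z=\frac1{2L}\max\Big\{\sum_{t=1}^Nh_v(i_t):\ v\in2\mathcal B^*,\ \mu h_v\le\epsilon\Big\}.$$

Then $\|\zeta\|\le\max_j|\langle u_j,\zeta\rangle|+2LZ/N+\epsilon$, and (6) gives $\mathbb EZ\le N\epsilon/L$.

Deleting one summand lowers $Z$ by an amount in $[0,1]$, and these $N$ amounts sum to at most $Z$. Thus $Z$ is self-bounding, and $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)\le e^N$ by [5, Theorem 6.12]. Hence $\mathrm{Prob}(Z>N\delta/(4L))\le e^{-cN}$. □

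## 3. A uniform SLLN for a random set-valued mapping

Let $\mathcal X$ be a nonempty Borel subset of a complete separable metric space, and let $Y$ be a separable Banach space.

**Assumption 1.**

(a) $\mathcal A:\mathcal X\times\Xi\to2^Y$ is Borel measurable with nonempty closed values, and $\|\mathcal A(x,s)\|\le\phi(s)$ for a finite Borel function $\phi$ with $P\phi<\infty$.

(b) $\Psi:\mathcal X\times Y\to\mathbb R$ is Borel and 1-Lipschitz in $y$, and $\sup_x\Psi(x,0)<\infty$.

(c) There are Borel sets $\Xi_1\subset\Xi_2\subset\cdots$ with $P(\Xi_l)\to1$ such that each range $\mathcal A(\mathcal X,\Xi_l)=\bigcup_{x\in\mathcal X,\,s\in\Xi_l}\mathcal A(x,s)$ is B-convex.

If $Y$ is B-convex, (c) follows from (a) with $\Xi_l=\{\phi\le l\}$.

For $s\in\Xi^n$ put $\mathcal S_s(x)=n^{-1}\sum_i\mathcal A(x,s_i)$, and let $M_n(s)$ be the supremum of $\Psi$ over the graph of $\mathcal S_s$. Besides the envelope and the range condition, the proofs of Proposition 1 and Theorems 1 and 3 use only the following properties. They do not otherwise use separability of $Y$.

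**(P1)** Each $y\in\mathcal S_s(x)$ is the mean of vectors $a_i\in\mathcal A(x,s_i)$ such that $k^{-1}\sum_ta_{i_t}\in\mathcal S_{(s_{i_1},\dots,s_{i_k})}(x)$ for every tuple of indices, repetitions allowed.

**(P2)** $\mathbb H(\mathcal S_s(x),\mathcal S_{s'}(x))\le n^{-1}\sum_{i:\,s_i\ne s_i'}(\phi(s_i)+\phi(s_i'))$.

**(P3)** $M_n$ is universally measurable.

The first two are immediate. The third holds because $\{M_n>t\}$ is the projection of a Borel set.

**Proposition 1.** *Let Assumption 1(a),(b) hold, with $\phi\le L$ for a constant $L>0$ and with $V=\mathcal A(\mathcal X,\Xi)$ B-convex. For every probability measure $Q$, the limit $m(Q)=\lim_nQ^nM_n$ exists. For all $\delta,c>0$ there is a neighborhood $\mathcal U$ of $Q$ such that, for large $N$,*

$$\mathrm{Prob}\big(P_N\in\mathcal U,\ |M_N-m(Q)|>\delta\big)\le e^{-cN}. \tag{7}$$

**Proof.** Subtracting a constant from $\Psi$, we may assume $\sup_x\Psi(x,0)=0$, so that $|M_n|\le L$. Write $\tau_k=\tau_k(V)$.

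*Step 1: existence of the limit.* We use Maurey's subsampling argument [17]. Decompose $y\in\mathcal S_s(x)$ as in (P1), and draw $k$ indices uniformly with replacement. By symmetrization, the mean of the selected vectors has expected distance at most $2\tau_k$ from $y$. Therefore

$$M_n(s)\le P_s^kM_k+2\tau_k. \tag{8}$$

Integration gives $\limsup_nQ^nM_n\le Q^kM_k+2\tau_k$ for every $k$. Since $\tau_k\to0$, the limit $m(Q)$ exists.

*Step 2: the upper estimate.* Fix $k$ with $Q^kM_k+2\tau_k\le m(Q)+\delta$. We approximate the kernel in (8), as is usual for large deviations of U-statistics [10].

Let $\eta\le\delta/(2L)$ be given by Lemma 1 for $k$, $\delta/(2L)$ and $c$. There are a finite linear combination $R$ of indicators of Borel rectangles and a Borel set $D$ such that

$$|R|\le L,\qquad|M_k-R|\le\delta+2L\mathbf 1_D,\qquad P^k(D)\le\eta,\quad Q^k(D)\le\eta.$$

This follows from the density of such combinations in $L^1(P^k+Q^k)$.

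The map $\nu\mapsto\nu^kR$ is a polynomial in finitely many values of $\nu$. It is thus below $Q^kR+\delta$ on a neighborhood $\mathcal U_1$ of $Q$. If $P_N\in\mathcal U_1$ and $P_N^k(D)\le\delta/(2L)$, then (8) yields

$$M_N\le Q^kR+3\delta+2\tau_k\le m(Q)+6\delta.$$

By Lemma 1, $\mathrm{Prob}(P_N\in\mathcal U_1,\ M_N>m(Q)+6\delta)\le e^{-cN}$ for large $N$.

*Step 3: a limiting marked sample.* Choose $\alpha\in(0,1)$ with $2L\alpha<\delta$, and put

$$Q'=(1-\alpha)Q+\alpha P,\qquad m'=m(Q'),\qquad c'=c+1+\log(1/\alpha).$$

Coupling and (P2) give $m'\ge m(Q)-\delta$. Take $K,N_0$ from Lemma 2 for $\delta$ and $c'$. Let

$$E_N=\{s\in\Xi^N:M_N(s)<m'-5\delta\},$$

and choose open sets $O_{N,l}\supset E_N$ with $Q'^N(O_{N,l}\setminus E_N)\le1/l$.

For almost every iid sequence $(s_i)$ with law $Q'$, its empirical measures $Q_n$ converge weakly to $Q'$. By the strong law for bounded U-statistics, they also satisfy

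$$Q_n^N(O_{N,l}\setminus E_N)\to Q'^N(O_{N,l}\setminus E_N)\quad\text{for all }N,l. \tag{9}$$

By Fatou's lemma, $\limsup_nM_n$ has expectation at least $m'$. We can therefore fix one sequence with these properties and with $\limsup_nM_n(s_1,\dots,s_n)>m'-\delta$.

Along a subsequence, choose $x_n$ and $y_n\in\mathcal S_{(s_1,\dots,s_n)}(x_n)$ with $\Psi(x_n,y_n)>m'-\delta$. Decompose $y_n$ into $a^n_1,\dots,a_n^n$ by (P1), and let $u^n_1,\dots,u^n_K$ be given by Lemma 2. Attach to $s_i$ the mark

$$p_i^n=(\langle u_j^n,a_i^n\rangle)_{j\le K}\in\Gamma:=[-L,L]^K.$$

The empirical measures $\pi_n$ of the pairs $(s_i,p_i^n)$ are tight on $\Xi\times\Gamma$. Along a further subsequence they converge weakly to a measure $\pi$ with first marginal $Q'$. Their mean marks $\bar p_n$ converge to the mean mark $\bar p$ of $\pi$.

*Step 4: the lower estimate.* Fix $N\ge N_0$, and consider the relatively open set

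$$B_N=\Big\{(p_t)\in\Gamma^N:\ \Big\|\frac1N\sum_tp_t-\bar p\Big\|_\infty<2\delta\Big\}.$$

Take $n$ with $\|\bar p_n-\bar p\|_\infty\le\delta$. Suppose that an $N$-tuple of indices has its marks in $B_N$ and avoids the exceptional event of Lemma 2. Then $\|\zeta\|\le4\delta$, and (P1) gives

$$M_N(s_{i_1},\dots,s_{i_N})\ge\Psi(x_n,y_n+\zeta)>m'-5\delta.$$

Hence $\pi_n^N(E_N\times B_N)\le e^{-c'N}$. The portmanteau theorem and (9) imply

$$\pi^N(E_N\times B_N)\le\liminf_n\pi_n^N(O_{N,l}\times B_N)\le e^{-c'N}+1/l.$$

Letting $l\to\infty$, we obtain $\pi^N(E_N\times B_N)\le e^{-c'N}$.

Disintegrate $\pi(ds,dp)=Q'(ds)\pi_s(dp)$ and set $h(s)=\int p\,\pi_s(dp)$, so that $Q'h=\bar p$. Suppose $s\in\Xi^N$ satisfies $\|P_sh-\bar p\|_\infty<\delta$. By Chebyshev's inequality, the conditional probability of $B_N$ given $s$ is at least $1-KL^2/(N\delta^2)$, which exceeds $1/2$ for large $N$. Since $P^N\le\alpha^{-N}Q'^N$,

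$$P^N\big(E_N\cap\{\|P_sh-\bar p\|_\infty<\delta\}\big)\le2\alpha^{-N}e^{-c'N}=2e^{-(c+1)N}.$$

Moreover $\|Qh-\bar p\|_\infty\le2L\alpha<\delta$. Thus $\{\nu:\|\nu h-\bar p\|_\infty<\delta\}$ contains a neighborhood $\mathcal U_2$ of $Q$. Outside $E_N$ we have $M_N\ge m(Q)-6\delta$.

Take $\mathcal U\subset\mathcal U_1\cap\mathcal U_2$. Since $\delta$ and $c$ were arbitrary, (7) follows. □

**Theorem 1.** *Let Assumption 1 hold. For every $Q\ll P$ with $Q\phi<\infty$, the limit $m(Q)=\lim_nQ^nM_n$ exists, and $M_N\to m(Q)$ almost surely under iid sampling from $Q$. In particular,*

$$M_N\to m(P)\quad\text{almost surely}.$$

*If $Pe^{t\phi}<\infty$ for some $t>0$, then for each $\epsilon>0$ there are $C,\beta>0$ such that*

$$\mathrm{Prob}(|M_N-m(P)|\ge\epsilon)\le Ce^{-\beta N}\quad\text{for all }N.$$

**Proof.** Assumption 1 passes from $P$ to $Q$, so it suffices to treat $P$. Shrinking and reindexing the sets $\Xi_l$, we may assume that $\phi$ is bounded on each of them and that $\Xi_1$ contains a point $s_0$.

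Let $M_N^l$ be obtained by replacing every observation outside $\Xi_l$ with $s_0$. Proposition 1 applies to $M_N^l$; denote its limit by $m_l$. By (P2),

$$|M_N-M_N^l|\le P_Nw_l,\qquad w_l=(\phi+\phi(s_0))\mathbf 1_{\Xi\setminus\Xi_l}. \tag{10}$$

As $Pw_l\to0$, the limit $m(P)$ exists and $|m(P)-m_l(P)|\le Pw_l$.

For a neighborhood $\mathcal U$ of $P$, Hoeffding's inequality makes $\mathrm{Prob}(P_N\notin\mathcal U)$ exponentially small. By (7), so is $\mathrm{Prob}(|M_N^l-m_l(P)|>\delta)$. The Borel–Cantelli lemma and (10) give $\limsup_N|M_N-m(P)|\le2Pw_l$ almost surely. Now let $l\to\infty$.

For the last assertion, choose $l$ with $Pw_l<\epsilon/4$ and apply Chernoff's bound to $P_Nw_l$. □

The class of admissible ranges cannot be enlarged.

**Theorem 2.** *Let $V\subset Y$ be bounded and not B-convex. There are a countable compact set $\mathcal X$, a single valued mapping $\mathcal A$ with values in $V$, a function $\Psi$ and $\theta>0$ such that Assumption 1(a),(b) holds and, almost surely,*

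$$\limsup_NM_N=0,\qquad\liminf_NM_N\le-\theta.$$

**Proof.** Elton's theorem [11] states that if $k$ vectors in the unit ball satisfy $\mathbb E\|\sum\varepsilon_iv_i\|\ge\delta k$, then a proportion of them, depending only on $\delta$, satisfy a lower $\ell_1$ estimate whose constant depends only on $\delta$. Hence there is $\theta>0$ such that $V$ contains arbitrarily long finite sequences with

$$\Big\|\sum_ic_iv_i\Big\|\ge\theta\sum_i|c_i|\quad\text{for all real }c_i. \tag{11}$$

Let $\xi$ be uniform on $[0,1]$, and start with $N_1=1$. Given $N_j$, divide $[0,1]$ into $8^jN_j^2$ equal cells of level $j$. Assign to these cells vectors $v^j_i\in V$ satisfying (11). Choose $N_j'>N_j$ so that, with probability at least $1-2^{-j}$, every union of $N_l$ cells of level $l\le j$ has $P_{N_j'}$-measure at most $1/2$. This is possible because there are finitely many such unions, each of probability at most $1/8$. Set $N_{j+1}=2N_j'$.

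The parameters are the pairs $x=(j,t)$, where $t$ is a set of $N_j$ distinct cells of level $j$. Identify them bijectively with the points of a countable compact set. Put

$$\mathcal A(x,s)=\{v_i^j\}\ \text{ for $s$ in cell $i$ of level $j$},\qquad b_x=\frac1{N_j}\sum_{i\in t}v_i^j,\qquad\Psi(x,y)=-\|y-b_x\|.$$

With probability at least $1-8^{-j}$, the first $N_j$ observations occupy distinct cells of level $j$. In that case $M_{N_j}=0$.

Now take $N=N_j'$ and $x=(l,t)$. Compare the empirical distribution of the level $l$ cells with the uniform distribution on $t$. If $l\le j$, then on the event chosen above the former gives $t$ mass at most $1/2$. If $l>j$, the latter gives the occupied cells mass at most $N_j'/N_l\le1/2$. In both cases the $\ell_1$ distance is at least $1$, so $M_{N_j'}\le-\theta$ by (11). The Borel–Cantelli lemma completes the proof. □

We next identify the limit in the setting of [3]. From now on, $\mathcal A^r(x,s)$ is the union of $\mathcal A(x',s)$ over $x'\in\mathcal X$ with $d(x',x)<r$. Using open balls only strengthens (3).

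**Corollary 1.** *Let Assumption 1(a),(b) hold. Suppose that $\mathcal X$ is compact, that $\mathcal A(\cdot,s)$ is upper semicontinuous and compact valued for $P$-almost every $s$, and that $\Psi$ is upper semicontinuous. Then Assumption 1(c) holds, and for $Q$ as in Theorem 1,*

$$m(Q)=\sup\{\Psi(x,y):\ x\in\mathcal X,\ y\in\mathbb E_Q[\mathcal A(x,\xi)]\}. \tag{12}$$

*In particular, for $r>0$ and $T^r(x)=\bigcup_{d(x',x)<r}\mathbb E[\mathcal A(x',\xi)]$,*

$$\sup_{x\in\mathcal X}\mathbb D(\mathcal S_N(x),T^r(x))\to0\quad\text{almost surely}. \tag{13}$$

**Proof.** The set $\mathcal A(\mathcal X,\xi)$ is a random compact set. Its law is tight on the Polish space of nonempty compact sets, and a compact family of compact sets has compact union. This gives (c).

The inequality $\ge$ in (12) follows from the Artstein–Hansen theorem at each fixed $x$. For the converse, fix $\epsilon>0$. By dominated convergence and upper semicontinuity, each $x$ has a radius $r(x)$ such that

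$$Q\,\mathbb D(\mathcal A^{r(x)}(x,\cdot),\mathcal A(x,\cdot))<\epsilon.$$

Since $\mathbb E_Q[\mathcal A(x,\xi)]$ is compact, we may also require that, for $d(x',x)<r(x)$, the supremum of $\Psi(x',\cdot)$ over this set exceeds that of $\Psi(x,\cdot)$ by at most $\epsilon$. Cover $\mathcal X$ by finitely many of these balls. The strong laws at their centers show that $m(Q)$ exceeds the right side of (12) by at most $2\epsilon$.

Finally, $\Psi(x,y)=d(y,T^r(x))$ is upper semicontinuous and vanishes on the graph of $\mathbb E[\mathcal A(\cdot,\xi)]$. This gives (13). □

Since $T^r(x)\subset\mathbb E[\mathcal A^r(x,\xi)]$, (13) implies (3). For (3) itself, semicontinuity can be dropped and compactness of the values can be quantified. Let $\chi(D)$ be the infimum of $\mathbb H(F,D)$ over nonempty finite sets $F$, and put $\chi_x(s)=\inf_{r>0}\chi(\mathcal A^r(x,s))$.

**Proposition 2.** *Let Assumption 1(a) hold, let $\mathcal X$ be compact and let $r>0$. Almost surely,*

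$$\limsup_N\ \sup_{x\in\mathcal X}\mathbb D\big(\mathcal S_N(x),\mathbb E[\mathcal A^r(x,\xi)]\big)\le2\sup_{x\in\mathcal X}P\chi_x .$$

*The constant $2$ cannot be lowered.*

**Proof.** Fix $\epsilon>0$. For each $x$, choose $r'\le r/2$ such that $G=\mathcal A^{r'}(x,\cdot)$ satisfies $P\chi(G)\le P\chi_x+\epsilon$. Enumerate the finite subsets of a countable dense subset of $Y$, and let $F(s)$ be the first one with $\mathbb H(F(s),G(s))\le\chi(G(s))+\epsilon$. It is universally measurable and integrably bounded. Applying the Artstein–Hansen theorem to $F$ gives

$$\limsup_N\mathbb H\Big(\frac1N\sum_iG(\xi^i),\mathbb E[G]\Big)\le2P\chi_x+4\epsilon.$$

For $d(x',x)<r'$ we have $\mathcal A(x',s)\subset G(s)\subset\mathcal A^r(x',s)$. A finite cover proves the bound.

For sharpness, let $\mathcal X$ be a point and $Y=\ell_1$. Let $\xi=(b_k)_{k\ge1}$ consist of independent Bernoulli variables with mean $p\in(0,1)$, and put $\mathcal A(\xi)=\{e_0\}\cup\{e_k:b_k=1\}$. Then $\chi\le1$. If $u_k\in\ell_\infty$ equals $1$ at coordinate $k$ and $-1$ elsewhere, then $\sigma(u_k,\mathcal A)=2b_k-1$. Almost surely some $b_k$ equals $1$ in all $N$ observations. The excess is therefore at least $2-2p$. □

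We now determine the exact exponential rate.

**Theorem 3.** *Let Assumption 1 hold, and suppose $Pe^{t\phi}<\infty$ for all $t>0$. Then*

$$I(t)=\inf\{\mathrm{KL}(Q|P):\ \mathrm{KL}(Q|P)<\infty,\ m(Q)=t\}$$

*has compact level sets and vanishes only at $m(P)$. For every Borel set $B\subset\mathbb R$,*

$$-\inf_{\operatorname{int}B}I\le\liminf_N\frac1N\log\mathrm{Prob}(M_N\in B)\le\limsup_N\frac1N\log\mathrm{Prob}(M_N\in B)\le-\inf_{\operatorname{cl}B}I.$$

**Proof.** If $\mathrm{KL}(Q|P)<\infty$, the entropy inequality gives $Q\phi<\infty$. Thus $m(Q)$ is defined.

We first extend (7) to such $Q$. Given $\delta,c>0$, put $\lambda=3(c+2)/\delta$. By dominated convergence, choose $l$ with $Qw_l\le\delta/3$ and $Pe^{\lambda w_l}\le e$. Then $\mathrm{Prob}(P_Nw_l>\delta/3)\le e^{-(c+1)N}$. Combining (10) with Proposition 1 for $M_N^l$, $\delta/3$ and $c+1$ gives (7) for $M_N$.

The lower bound follows from (5), because $M_N\to m(Q)$ under sampling from $Q$.

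For the upper bound, let $F$ be nonempty and closed, and let $0<c<\inf_FI$. Each $Q\in\mathcal K_c$ has $m(Q)\notin F$. By (7), it has a neighborhood $\mathcal U_Q$ such that $\mathrm{Prob}(P_N\in\mathcal U_Q,\ M_N\in F)\le e^{-cN}$ for large $N$. Finitely many of these neighborhoods cover $\mathcal K_c$. The complement of their union is closed and misses $\mathcal K_c$, so Sanov's theorem bounds its exponential rate by $-c$. Hence $\limsup N^{-1}\log\mathrm{Prob}(M_N\in F)\le-c$.

It remains to examine $I$. Take $Q\in\mathcal K_c$, and let $\mathcal U$ be given by (7) for $\delta$ and $c+1$. If some $Q'\in\mathcal U\cap\mathcal K_c$ had $|m(Q')-m(Q)|>\delta$, the event in (7) would have $Q'^N$-probability tending to one. This contradicts (5). So $m$ is continuous on each compact set $\mathcal K_c$. Consequently a finite infimum in the definition of $I$ is attained, and $\{I\le c\}=m(\mathcal K_c)$ is compact. Finally, $\mathcal K_0=\{P\}$. □

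Under the hypotheses of Corollary 1, formula (12) makes $I$ explicit. For the deviation in (13), $m(Q)=\sup_x\mathbb D(\mathbb E_Q[\mathcal A(x,\xi)],T^r(x))$. Unlike [3, Theorem 2], this needs neither Lipschitz continuity nor convex values.

**Remark 1.** For convex valued $\mathcal A$,

$$\sup_x\mathbb H(\mathcal S_N(x),\mathbb E[\mathcal A(x,\xi)])=\sup_{x,\ u\in\mathcal B^*,\ \pm}\pm(P_N-P)\,\sigma(u,\mathcal A(x,\cdot)).$$

This has the form (4) with $Y=\mathbb R$ and parameter $(x,u,\pm)$, where $\mathcal B^*$ carries the weak* topology. Theorems 1 and 3, with their moment conditions, therefore apply to this unenlarged distance in every separable Banach space. Its limit may be positive [22].

## 4. Convergence of stationary points

We return to (2). Let $g^\circ(x;d)$ and $\partial g(x)$ denote Clarke's directional derivative and subdifferential [7].

**Assumption 2.**

(a) $\mathcal X$ is a closed convex subset of a separable Banach space $X$, and $C\subset\mathcal X$ is nonempty and Borel.

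(b) $f$ is Borel in $s$ and $\kappa(s)$-Lipschitz in $x$ on a fixed open set containing $\mathcal X$, where $\kappa$ is Borel and $P\kappa<\infty$.

(c) The mapping $\partial_xf:C\times\Xi\to2^{X^*}$ satisfies the range condition in Assumption 1(c).

Condition (c) is automatic if $X$ is B-convex. By the proof of Corollary 1, it also holds if $C$ is compact, $X^*$ is separable, and $\partial_xf$ is compact valued and upper semicontinuous in $x$, as in [3, Theorem 3].

Let $\mathcal N_{\mathcal X}$ be the normal cone. The stationarity residual is

$$\rho_N(x):=d\big(0,\partial\hat f_N(x)+\mathcal N_{\mathcal X}(x)\big)=\sup_{z\in\mathcal X\setminus\{x\}}\frac{[-\hat f_N^\circ(x;z-x)]_+}{\|z-x\|}. \tag{14}$$

The equality follows by weak* separation, and an empty supremum is zero. Put $\rho_N(C)=\inf_{x\in C}\rho_N(x)$.

**Theorem 4.** *Under Assumption 2, for each $Q\ll P$ with $Q\kappa<\infty$, the residual $\rho_N(C)$ converges almost surely to a constant $\rho(Q;C)$ under sampling from $Q$.*

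*Conversely, if a separable Banach space $X$ is not B-convex, there is a problem satisfying (a) and (b), with $\kappa$ and $\mathcal X$ bounded and $C$ closed, for which $\rho_N(C)$ almost surely diverges.*

**Proof.** Take $\mathcal S_s(x)=\partial\big(n^{-1}\sum_if(\cdot,s_i)\big)(x)$ for $x\in C$, and $\Psi(x,y)=-d(-y,\mathcal N_{\mathcal X}(x))$. Then $M_N=-\rho_N(C)$. We verify (P1)–(P3) with $\phi=\kappa$.

Clarke's sum rule gives (P2). In (14), $z$ may be restricted to a countable dense set, so the residual is jointly Borel in $x$ and the sample. This gives (P3).

For (P1), we use the following result [21]. A locally Lipschitz function $g$ on a separable Banach space is Gâteaux differentiable outside a Haar null set. Moreover, $\partial g(x)$ is the weak* closed convex hull of the weak* limits of $\nabla g(x_k)$ with $x_k\to x$, and the points $x_k$ may be required to avoid any given Haar null set.

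Write $f_i=f(\cdot,s_i)$. Let $J\subset(X^*)^n$ be the weak* closed convex hull of the limits of $(\nabla f_i(x_k))_{i\le n}$ along common points of differentiability $x_k\to x$. The quoted result and weak* sequential compactness give

$$\Big\{\sum_i\lambda_ia_i:\ a\in J\Big\}=\partial\Big(\sum_i\lambda_if_i\Big)(x)\quad\text{for all }\lambda\in\mathbb R^n.$$

Each $y\in\mathcal S_s(x)$ is thus the mean of some $a\in J$, and this $a$ satisfies (P1). The proof of Theorem 1 now applies.

For the converse, the unit ball of $X^*$ is not B-convex. Perform the construction of Theorem 2 in this ball. Index its parameters by $k$, and let $a_k(s)$ be the value of the mapping minus the corresponding vector $b_x$. Choose points $x_k$ in the unit ball of $X$ at mutual distances at least $1/2$. Let $\beta$ be a Lipschitz function equal to $1$ on $[0,1/16]$ and to $0$ on $[1/8,\infty)$. Define

$$f(x,s)=\sum_k\beta(\|x-x_k\|)\,\langle a_k(s),x-x_k\rangle.$$

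The summands have separated supports, so $f$ is Lipschitz uniformly in $s$. With $C=\{x_k\}$ and $\mathcal X$ the closed ball of radius $2$, we have $\rho_N(C)=\inf_k\|P_Na_k\|$. This diverges by Theorem 2. □

On compact sets the limit can be compared with a population residual. Define $\bar\rho_Q(x)$ by the right side of (14), with $\mathbb E_Q[f^\circ(x,\xi;z-x)]$ in place of $\hat f_N^\circ(x;z-x)$. The zeros of $\bar\rho_P$ are the weak Clarke stationary points of (1), in the terminology of [3].

**Corollary 2.** *In the first part of Theorem 4, suppose that $C$ is compact. Then $\rho(Q;C)\ge\min_C\bar\rho_Q$. Equality holds if $X^*$ is separable and each $f(\cdot,s)$ is Clarke regular on $C$.*

**Proof.** By Fatou's lemma, $\bar\rho_Q$ is lower semicontinuous. Let $0\le t<\min_C\bar\rho_Q$. For $x\in C$, choose $z\in\mathcal X$ with $\mathbb E_Q[f^\circ(x,\xi;z-x)]<-t\|z-x\|$. Upper semicontinuity of $f^\circ$ and dominated convergence give a relative neighborhood $U$ of $x$, not containing $z$, with

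$$\mathbb E_Q\Big[\sup_{x'\in U}\frac{f^\circ(x',\xi;z-x')}{\|z-x'\|}\Big]<-t.$$

Since $\hat f_N^\circ\le P_Nf^\circ$, a finite cover and the scalar strong law give $\liminf_N\rho_N(C)\ge t$.

In the regular case, $\partial\hat f_N(x)$ is the Minkowski average of the sampled subdifferentials. Every element of the set with support function $\mathbb E_Q[f^\circ(x,\xi;\cdot)]$ is the integral of a selection of $\partial_xf(x,\cdot)$ [7, Theorem 2.7.2]. As $X^*$ is separable, this is a Bochner integral. The strong law for that selection gives $\limsup_N\rho_N(x)\le\bar\rho_Q(x)$. □

The lower bound on $\liminf_N\rho_N(C)$ did not use Assumption 2(c). For compact convex $\mathcal X$, apply it to the points at distance at least $1/k$ from the weak stationary set. This yields the conclusion of [3, Theorem 3] without compactness of $\partial_xf$ or separability of $X^*$. We do not treat nonconvex feasible sets.

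## 5. Exponential convergence

The last theorem gives the exact exponential cost of finding a nearly stationary point of (2) in a prescribed set. It uses neither differentiability nor metric regularity, both of which are assumed in [3, Theorem 5].

**Theorem 5.** *Let Assumption 2 hold.*

*(i) If $Pe^{t\kappa}<\infty$ for some $t>0$, then $\mathrm{Prob}(|\rho_N(C)-\rho(P;C)|\ge\epsilon)$ decays exponentially for every $\epsilon>0$.*

*(ii) If $Pe^{t\kappa}<\infty$ for all $t>0$, then $\rho_N(C)$ satisfies the large deviation principle with rate function*

$$I_C(t)=\inf\{\mathrm{KL}(Q|P):\ \mathrm{KL}(Q|P)<\infty,\ \rho(Q;C)=t\}.$$

*Moreover,*

$$\lim_{\delta\downarrow0}\liminf_N\frac1N\log\mathrm{Prob}(\rho_N(C)\le\delta)=\lim_{\delta\downarrow0}\limsup_N\frac1N\log\mathrm{Prob}(\rho_N(C)\le\delta)=-I_C(0),$$

*and $I_C(0)>0$ exactly when $\rho(P;C)>0$.*

*(iii) If, in addition to the hypothesis of (ii), $C$ is compact, $X^*$ is separable and each $f(\cdot,s)$ is Clarke regular on $C$, then*

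$$I_C(0)=\inf_{x\in C}\ \sup_{d\in\mathbb R_+(\mathcal X-x)}\Big(-\log\mathbb E\,e^{f^\circ(x,\xi;d)}\Big).$$

**Proof.** Properties (P1)–(P3) were verified in Theorem 4, so Theorems 1 and 3 give (i) and the large deviation principle. Both inner limits in (ii) lie between $-I_C(0)$ and $-\inf_{[0,\delta]}I_C$. Lower semicontinuity of $I_C$ gives the displayed identity. The last assertion of (ii) holds because $I_C$ vanishes only at $\rho(P;C)$.

For (iii), Corollary 2 shows that $\rho(Q;C)=0$ exactly when some $x\in C$ satisfies $\mathbb E_Q[f^\circ(x,\xi;d)]\ge0$ for all $d$ in the convex cone $\mathbb R_+(\mathcal X-x)$. For fixed $x$, the least entropy of such a $Q$ is $\inf_Q\sup_d\Lambda(Q,d)$, where $Q$ ranges over measures of finite entropy and

$$\Lambda(Q,d)=\mathrm{KL}(Q|P)-\mathbb E_Q[f^\circ(x,\xi;d)]=\mathrm{KL}(Q|P_d)-\log\mathbb E\,e^{f^\circ(x,\xi;d)}.$$

Here $P_d$ is the probability measure with density proportional to $e^{f^\circ(x,\cdot\,;d)}$ with respect to $P$. The function $\Lambda$ is concave in $d$. It is convex in $Q$ and has compact sublevel sets in $Q$. The lopsided minimax theorem [2, Section 6.2] therefore allows us to exchange the infimum and the supremum. The inner infimum is attained at $Q=P_d$, which proves the formula. □

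In particular, under (i), a compact set containing no weak Clarke stationary point of (1) contains a Clarke stationary point of (2) only with exponentially small probability. The results are asymptotic: we give no bound on the sample size from which (7) holds.
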